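# Generic well-posedness of perturbed optimization problems in uniform and integral norms

Claude

*Autonomous unpublished manuscript*

**Keywords:** Perturbed optimization problem; well-posedness; unique continuation; rearrangement invariant space; Haar null set; σ-porous set

**Abstract.** Let $Z$ be a subset of a Banach space $X$, let $J:Z\to\mathbb R$ be lower semicontinuous and bounded below, and let $p\ge1$. We study the minimization of $\|x-z\|^p+J(z)$ over $Z$ in classical function spaces, assuming neither strict convexity nor the Kadec property of $X$. For the uniform norm we obtain necessary and sufficient conditions. Let $X=C(K,E)$ with $K$ compact and $E$ finite-dimensional and strictly convex, let $Z$ be closed and relatively boundedly weakly compact, and let $p>1$. Then the problem is generically well-posed for every $J$ if and only if every bounded sequence in $Z$ that converges uniformly on some nonempty open subset of $K$ converges in norm. Generic solvability is characterized similarly for all $p\ge1$. For integral norms no such condition is needed. In every separable rearrangement invariant space on $[0,1]$, and for every σ-compact $Z$, the data with more than one solution form a meagre Haar null set. In nonatomic $L_1$-spaces this set is σ-porous. Generic uniqueness follows for complex rational Chebyshev approximation and for total variation minimization with $L_1$ fidelity.

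## 1. Introduction

Let $X$ be a real Banach space, $Z\subseteq X$ a nonempty set, $J:Z\to\mathbb R$ a lower semicontinuous function bounded below, and $p\ge1$. Given $x\in X$, we write $\min_J(x,Z)$ for the problem

$$\text{minimize }\ \|x-z\|^p+J(z)\quad\text{over } z\in Z. \tag{1.1}$$

For $J=0$ this is the problem of best approximation. Problem (1.1) is *approximatively compact* if each minimizing sequence has a subsequence converging to a solution. It is *well-posed* if, in addition, the solution is unique.

The generic theory begins with Stechkin [21]. He proved that boundedly compact sets in strictly convex spaces, and closed sets in uniformly convex spaces, are *almost Chebyshev*: the points with exactly one nearest point form a residual set. Lau [15] and Konyagin [14] showed that generic existence for all closed sets characterizes the reflexive Kadec spaces. For porosity results see [8,16], and for a survey see [4]. The perturbed problem was introduced, with a view to optimal control, by Baranger [1] and Bidaut [3]; see also [7]. Peng, Li and Yao [18] treated relatively boundedly weakly compact sets in nonreflexive spaces. Their hypotheses are versions of strict convexity and of the Kadec property relative to $Z$.

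These results say little about the uniform norm and the $L_1$ norm. For instance, $C(K)$ is not strictly convex relative to $Z$ if two members of $Z$ agree at a single point. The space $L_1[0,1]$ is not strictly convex relative to any set with two elements (Example 2.1). The general theorems that we know for these two norms concern linear subspaces. Garkavi [9,10] characterized the finite-dimensional almost Chebyshev subspaces of $C(K)$ through the vanishing of their members on open sets. Finite-dimensional subspaces of nonatomic $L_1$-spaces are almost Chebyshev; see Khavinson and Romanova [13] and Rozema [19].

The purpose of this paper is to develop the nonlinear theory in these spaces.

For the uniform norm, we determine exactly which closed, relatively boundedly weakly compact sets $Z$ satisfy the conclusions of the two main theorems of [18] for every $J$ (Theorems 3.1 and 3.2). Strict convexity is replaced by unique continuation from open sets, and the Kadec property by continuation of compactness from open sets. For σ-compact $Z$ and $p>1$, unique continuation alone gives generic uniqueness, also in subspaces such as the disc algebra (Theorem 3.3). In particular, best complex rational approximations, which need not be unique [11,20], are generically unique.

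For integral norms, we show that Stechkin's uniqueness theorem needs no convexity assumption. In every separable rearrangement invariant space on $[0,1]$, for every σ-compact $Z$, every $J$ and every $p\ge1$, there is at most one solution outside a meagre Haar null set (Theorem 4.1). In nonatomic $L_1$-spaces the exceptional set is σ-porous (Theorem 4.2). Here norm compactness cannot be weakened to weak compactness (Example 4.1).

In the uniform norm we apply Stechkin's idea of moving $x$ towards an almost nearest point, but at each point of $K$ separately. The distance from $x$ to a ball is then a function on $K$, and we minimize it in the pointwise order, in the spirit of the Brezis–Browder principle [5]. For integral norms we modify the datum on small sets, as in the linear theory [13,19]. We combine this with the known link between differentiability of the value function and uniqueness [23].

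## 2. Preliminaries

The closed and open balls are denoted by $\mathbf B(x,r)$ and $\mathbf U(x,r)$. A set is *relatively boundedly weakly compact* if its bounded subsets are relatively weakly compact. For a compact Hausdorff space $K$ and a nonzero normed space $(E,|\cdot|)$, the space $C(K,E)$ carries the supremum norm. For $w\in C(K,E)$ we write $|w|$ for the function $t\mapsto|w(t)|$, and $\|w\|_V=\sup_V|w|$ for $V\subseteq K$.

**Definition 2.1.** A set $Z\subseteq C(K,E)$ is said to have

(i) the *unique continuation property* if two members of $Z$ that agree on a nonempty open subset of $K$ are equal;

(ii) the *compact continuation property* if every bounded sequence in $Z$ that converges uniformly on some nonempty open subset of $K$ has a norm convergent subsequence.

A closed set $Z$ has both properties if and only if every bounded sequence in $Z$ that converges uniformly on some nonempty open set converges in norm.

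In [18], $X$ is called *strictly convex with respect to $Z$* if, for $z,z'\in Z$ and $x\in X$, the equalities $\|x-z\|=\|x-z'\|=\frac12\|2x-z-z'\|$ force $z=z'$.

**Example 2.1.** Let $z\ne z'$ and $w=z'-z$. In each of the following cases the above equalities hold.

(1) $X=C(K,E)$, the function $w$ vanishes at some point, and $x=z+(\|w\|-|w|)e$ with $|e|=1$.

(2) $X=L_1[0,1]$ and $x=z+2\sigma|w|$, where $\sigma$ takes the values $\pm1$ and $\int\sigma w=0$.

A Borel subset of a separable Banach space is *Haar null* if some Borel probability measure vanishes on all its translates. Such sets form a σ-ideal and have empty interior [2, Chapter 6]. We call a set *negligible* if it is covered by countably many closed Haar null sets. A negligible set is thus both meagre and contained in a Haar null set.

A set $G$ is *porous* if there are $t,r_0>0$ such that every ball of radius $r\le r_0$ contains a ball of radius $tr$ disjoint from $G$. It suffices to check balls centred in $G$. A countable union of porous sets is *σ-porous*.

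**Proposition 2.1** ([2, Theorem 6.42]). *A locally Lipschitz real function on a separable Banach space is Gâteaux differentiable outside a Haar null set.*

The next statement follows by applying Lyapunov's convexity theorem [17, Theorem 2.c.9] to a finite net.

**Proposition 2.2.** *Let $\mu$ be nonatomic and σ-finite, let $\mathcal K\subseteq L_1(\mu)$ be compact, and let $s\in(0,1)$ and $\eta>0$. Then there is a measurable set $A$ with $|\int_Af-s\int f|\le\eta$ for all $f\in\mathcal K$.*

Throughout, $J$ denotes a lower semicontinuous real function on $Z$ that is bounded below. Put

$$F_x(z)=\|x-z\|^p+J(z),\qquad \varphi(x)=\inf_ZF_x,\qquad Z_J(x,\delta)=\{z\in Z:F_x(z)<\varphi(x)+\delta\}.$$

Let $\chi(A)$ be the infimum of those $\varepsilon$ for which $A$ is covered by finitely many balls of radius $\varepsilon$. Define

$$\alpha(x)=\lim_{\delta\downarrow0}\chi(Z_J(x,\delta)),\qquad D(x)=\lim_{\delta\downarrow0}\operatorname{diam}Z_J(x,\delta),$$

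$$\beta(x)=\lim_{\delta\downarrow0}\operatorname{diam}\{\|x-z\|:z\in Z_J(x,\delta)\}.$$

Clearly $\alpha\le D$. If $Z$ is closed, then $\min_J(x,Z)$ is approximatively compact exactly when $\alpha(x)=0$, and well-posed exactly when $D(x)=0$. If $Z$ is compact, then $D(x)$ is the diameter of the solution set.

**Lemma 2.1.** *The function $\varphi$ is locally Lipschitz. For all $x\in X$ and $\delta>0$ there is $\delta'>0$ such that $Z_J(y,\delta')\subseteq Z_J(x,\delta)$ whenever $\|y-x\|\le\delta'$. The functions $\alpha$, $\beta$ and $D$ are upper semicontinuous.*

**Proof.** Since $J$ is bounded below, the sets $Z_J(y,1)$ with $y\in\mathbf B(x,1)$ lie in one bounded set. For $z$ in this set, the functions $y\mapsto F_y(z)$ have a common Lipschitz constant on $\mathbf B(x,1)$. This gives the first two assertions, and the third follows from the second. □

**Lemma 2.2.** *If $D(x)>0$, then every neighbourhood of $x$ contains a point $y$ with $\varphi(y)<\varphi(x)$.*

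**Proof.** Let $0<s<D(x)/3$. There is $z\in Z_J(x,s^p)$ with $\|x-z\|>s$. For $y=x+s(z-x)/\|z-x\|$ we have $F_y(z)\le F_x(z)-s^p<\varphi(x)$. □

**Lemma 2.3.** *If $p>1$, then $\beta=0$ on a dense $G_\delta$-subset of $X$.*

**Proof.** By Lemma 2.1 and Baire's theorem, it suffices to show that $\{\beta\le\varepsilon\}$ is dense for each $\varepsilon>0$. Fix $x$ and put

$$\psi_z(s)=(\|x-z\|-s)_+^p+J(z),\qquad h(s)=\inf_{z\in Z}\psi_z(s).$$

The function $h$ is monotone, so it is differentiable at arbitrarily small $s>0$. Fix such an $s$.

Suppose that $\psi_{z_n}(s)\to h(s)$. Then $(z_n)$ is bounded. If $v$ is a cluster value of $\|x-z_n\|$, then

$$h(s')-h(s)\le(v-s')_+^p-(v-s)_+^p\quad\text{for all }s',$$

whence $h'(s)=-p(v-s)_+^{p-1}$. Thus $(\|x-z_n\|-s)_+$ tends to $u=(-h'(s)/p)^{1/(p-1)}$. Consequently there is $\delta>0$ with $(2\delta)^{1/p}<\varepsilon/4$ such that

$$\psi_z(s)<h(s)+2\delta\ \Longrightarrow\ \big|(\|x-z\|-s)_+-u\big|<\varepsilon/4 .$$

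Choose $z_0$ with $\psi_{z_0}(s)<h(s)+\delta$, and then $y\in\mathbf B(x,s)$ with $\|y-z_0\|=(\|x-z_0\|-s)_+$. Every $z\in Z_J(y,\delta)$ satisfies

$$h(s)\le\psi_z(s)\le F_y(z)<h(s)+2\delta .$$

It follows that $0\le\|y-z\|-(\|x-z\|-s)_+<(2\delta)^{1/p}$. Hence $|\|y-z\|-u|<\varepsilon/2$, and so $\beta(y)\le\varepsilon$. □

## 3. Minimization problems in the uniform norm

In this section $K$ is a compact Hausdorff space and $E$ is a finite-dimensional strictly convex space, for example $\mathbb R$ or $\mathbb C$. Unless stated otherwise, $X=C(K,E)$.

Let $b=(z,\rho)\in X\times[0,\infty)$ and $x\in X$. The pointwise distance from $x$ to the ball $\mathbf B(z,\rho)$ is the continuous function

$$r(x,b)=(|x-z|-\rho)_+ .$$

Let $Q_bx\in X$ be obtained by retracting $x(t)$ radially onto the ball of centre $z(t)$ and radius $\rho$, for each $t\in K$. Then

$$\|Q_bx-z\|\le\rho,\qquad |x-Q_bx|=r(x,b),\qquad r(x,b)\le r(y,b)+|x-y|\quad(y\in X). \tag{3.1}$$

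Inequalities between functions on $K$ are understood pointwise.

**Lemma 3.1.** *Let $Z$ be relatively boundedly weakly compact, let $\mathcal F$ be a nonempty bounded subset of $Z\times[0,\infty)$, and let $x\in X$ and $\eta>0$. Then there is $b\in\mathcal F$ such that, for all $b'\in\mathcal F$,*

$$r(x,b')\le r(x,b)\ \Longrightarrow\ r(x,b')\ge r(x,b)-\eta .$$

**Proof.** Otherwise there are $b_n=(z_n,\rho_n)\in\mathcal F$ such that the functions $r_n=r(x,b_n)$ decrease and $\|r_n-r_{n+1}\|>\eta$. Along a subsequence, $\rho_n\to\rho$ and $z_n$ converges weakly to some $z\in X$. Since $\dim E<\infty$, this subsequence converges pointwise. Thus $r_n$ decreases to the continuous function $(|x-z|-\rho)_+$. By Dini's theorem the convergence is uniform, a contradiction. □

The next lemma is the main step. It forces almost minimizers to be close to one another on a single open set.

**Lemma 3.2.** *Let $Z$ be relatively boundedly weakly compact. Let $x\in X$ and $s>0$, and suppose that $\varphi(y)<\varphi(x)$ for some $y\in\mathbf B(x,s)$. Then there are a nonempty open set $V\subseteq K$, points $y_k\in\mathbf B(x,s)$ and numbers $\delta_k>0$ with the following properties. The union of the sets $Z_J(y_k,\delta_k)$ is bounded, and*

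$$\|w-w'\|_V\le\big|\,\|y_l-w\|-\|y_m-w'\|\,\big|+2^{1-k}(1+s) \tag{3.2}$$

*whenever $l,m\ge k$, $w\in Z_J(y_l,\delta_l)$ and $w'\in Z_J(y_m,\delta_m)$.*

**Proof.** Fix $c$ with $\varphi(y)<c<\varphi(x)$, and put

$$\mathcal B=\{(z,\rho)\in Z\times[0,\infty):\rho^p+J(z)<c\},\qquad R=(c-\inf J)^{1/p}+s .$$

The set $\{\varphi<c\}$ is the union of the balls $\mathbf B(z,\rho)$ with $(z,\rho)\in\mathcal B$. Its distance $\kappa$ from $x$ is positive, because $\varphi$ is continuous.

By compactness and strict convexity in $E$, we can choose $0<\eta_k\le2^{-2k-4}\kappa$ $(k\ge0)$ with the following property. If $a,v\in E$, $2^{-k-3}\kappa\le|a|\le R$ and $|v|\le R$, then

$$|a+v|\ge|a|+|v|-\eta_k\ \Longrightarrow\ \Big|v-|v|\frac a{|a|}\Big|\le2^{-k}. \tag{3.3}$$

We now construct points $x_k$ and families $\mathcal F_k$. Put $x_0=x$ and $\mathcal F_0=\{b\in\mathcal B:r(x,b)\le s\}$. This family is bounded. It is nonempty because $y$ belongs to a ball from $\mathcal B$. Given $x_k$ and $\mathcal F_k$, choose $b_k\in\mathcal F_k$ by Lemma 3.1, applied with $x_k$ and $\eta_k$. Put

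$$r_k=r(x_k,b_k),\qquad y_k=Q_{b_k}x_k,\qquad x_{k+1}=\tfrac12(x_k+y_k),$$

$$\mathcal F_{k+1}=\{b\in\mathcal B:r(x_{k+1},b)\le r_k/2\}.$$

Then $b_k\in\mathcal F_{k+1}$ and $|x_k-x_{k+1}|=r_k/2$. By (3.1), every $b\in\mathcal F_{k+1}$ satisfies $r(x_k,b)\le r_k$. Therefore $\mathcal F_{k+1}\subseteq\mathcal F_k$, and the choice of $b_k$ gives

$$r(x_k,b)\ge r_k-\eta_k\quad\text{for each }b\in\mathcal F_{k+1}. \tag{3.4}$$

Taking $b=b_{k+1}$ and using (3.1), we obtain

$$r_k/2-\eta_k\le r_{k+1}\le r_k/2. \tag{3.5}$$

The upper bound in (3.5) shows that $r_k\le2^{-k}s$, and hence that $y_k\in\mathbf B(x,s)$. Moreover $\varphi(y_k)<c$. In particular $\|r_0\|=\|x-y_0\|\ge\kappa$, so

$$V=\{t\in K:r_0(t)>\kappa/2\}$$

is nonempty and open. Since $\sum_k2^{k+1}\eta_k\le\kappa/4$, the lower bound in (3.5) yields

$$r_k>2^{-k-2}\kappa\quad\text{on }V. \tag{3.6}$$

On $V$ define the unit vector field $\sigma_k=(x_k-y_k)/r_k$. Let $(z,\rho)\in\mathcal F_{k+1}$ and $t\in V$, and set

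$$a=x_k(t)-x_{k+1}(t)=\tfrac12r_k(t)\sigma_k(t),\qquad v=x_{k+1}(t)-z(t).$$

By the definition of $\mathcal F_{k+1}$, we have $|v|\le\rho+|a|\le R$. By (3.6), $|a|>2^{-k-3}\kappa>\eta_k$. Hence (3.4) gives

$$|a+v|\ge\rho+2|a|-\eta_k\ge|a|+|v|-\eta_k .$$

Thus (3.3) applies, and also $\rho\le|v|\le\rho+2^{-k}s$. We conclude that

$$|x_{k+1}-z-\rho\sigma_k|\le2^{-k}(1+s)\quad\text{on }V,\ \text{ for each }(z,\rho)\in\mathcal F_{k+1}. \tag{3.7}$$

Finally, put $\delta_k=c-\varphi(y_k)$. If $w\in Z_J(y_l,\delta_l)$, then $b=(w,\|y_l-w\|)$ belongs to $\mathcal B$ and $r(y_l,b)=0$. By (3.1), $b\in\mathcal F_{l+1}$, and so $b\in\mathcal F_{k+1}$ for all $k\le l$. Boundedness follows from that of $\mathcal F_0$, and (3.2) follows from (3.7). □

**Theorem 3.1.** *Let $Z\subseteq C(K,E)$ be closed and relatively boundedly weakly compact, and let $p\ge1$. The following are equivalent.*

(i) *For every $J$, the problem $\min_J(x,Z)$ is approximatively compact for all $x$ in a dense $G_\delta$-subset of $C(K,E)$.*

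(ii) *For every $J$, the problem $\min_J(x,Z)$ has a solution for a dense set of $x$.*

(iii) *$Z$ has the compact continuation property.*

**Proof.** The implication (i)⇒(ii) is clear.

(ii)⇒(iii). Suppose that $(z_n)\subseteq Z\cap\mathbf B(0,R)$ has no convergent subsequence, but converges uniformly on a nonempty open set $V$ to a function $z:V\to E$. We may assume that the $z_n$ are distinct. Choose a continuous function $h:K\to[0,1]$ that attains the value $1$ and vanishes off $V$. Put $x_0=(2R+3)he$, where $|e|=1$.

Let $x\in\mathbf U(x_0,1)$ and $\|w\|\le R$. Then $|x-w|\le R+1$ off $V$, whereas $\|x-w\|\ge R+2$. Hence

$$\|x-w\|=\|x-w\|_V\le3R+4. \tag{3.8}$$

Define

$$J(z_n)=p(3R+4)^{p-1}\|z_n-z\|_V+1/n,$$

and let $J=(3R+4)^p+\sup_nJ(z_n)$ on the rest of $Z$. Every subset of $\{z_n:n\in\mathbb N\}$ is closed, so $J$ is lower semicontinuous. By (3.8), for $x\in\mathbf U(x_0,1)$ we have $F_x>\|x-z\|_V^p$ on $Z$, while $F_x(z_n)\to\|x-z\|_V^p$. So none of these problems has a solution.

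(iii)⇒(i). By Lemma 2.1 and Baire's theorem, it suffices to rule out that $\alpha>\varepsilon>0$ on some ball $\mathbf B(x,s)$. Suppose that this happens. By Lemma 2.2, Lemma 3.2 applies and provides $V$, $y_k$ and $\delta_k$. Since $\alpha(y_k)>\varepsilon$, we can choose $w_k\in Z_J(y_k,\delta_k)$ successively so that $\|w_k-w_j\|>\varepsilon$ for $j<k$. Pass to a subsequence along which $\|y_k-w_k\|$ converges. By (3.2), this bounded subsequence converges uniformly on $V$. This contradicts (iii). □

**Theorem 3.2.** *Let $Z\subseteq C(K,E)$ be closed and relatively boundedly weakly compact, and let $p>1$. The following are equivalent.*

(i) *For every $J$, the problem $\min_J(x,Z)$ is well-posed for all $x$ in a dense $G_\delta$-subset of $C(K,E)$.*

(ii) *For every $J$, the problem $\min_J(x,Z)$ has exactly one solution for a dense set of $x$.*

(iii) *$Z$ has both the unique and the compact continuation property.*

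**Proof.** Again (i)⇒(ii) is clear.

(ii)⇒(iii). Compact continuation follows from Theorem 3.1. Suppose that distinct $z,z'\in Z\cap\mathbf B(0,R)$ agree on a nonempty open set $V$. Let $J=0$ on $\{z,z'\}$ and $J=(3R+4)^p+1$ elsewhere. By (3.8), both $z$ and $z'$ are solutions for every $x\in\mathbf U(x_0,1)$, contrary to (ii).

(iii)⇒(i). It suffices to rule out that $D>\varepsilon>0$ on some ball $\mathbf B(x,2s)$. Suppose that this happens, and take $V$, $y_k$ and $\delta_k$ from Lemmas 2.2 and 3.2. For $k\ge1$, Lemmas 2.1 and 2.3 provide $y_k'$ and $\delta_k'>0$ such that

$$\|y_k'-y_k\|\le\min\{s,1/k\},\qquad Z_J(y_k',\delta_k')\subseteq Z_J(y_k,\delta_k),$$

and such that $\|y_k'-\cdot\|$ oscillates by at most $1/k$ on $Z_J(y_k',\delta_k')$.

Since $D(y_k')>\varepsilon$, there are $w_k,w_k'\in Z_J(y_k',\delta_k')$ with $\|w_k-w_k'\|>\varepsilon$. The numbers $\|y_k-w_k\|$ and $\|y_k-w_k'\|$ differ by at most $3/k$. They therefore have a common limit along some subsequence $(k_j)$. By (3.2), the bounded sequence $w_{k_1},w_{k_1}',w_{k_2},w_{k_2}',\dots$ converges uniformly on $V$. By (iii) it converges in norm, which is impossible. □

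Many nonlinear families are σ-compact but not closed, and the data are often confined to a subspace. Following the terminology of Kadets and Popov [12], we call a closed subspace $X$ of $C(K,E)$ *rich* if the following holds. For every nonempty open $V\subseteq K$, every $e\in E$ and every $\eta>0$, there is a continuous $h:K\to[0,1]$ that attains the value $1$, vanishes off $V$, and satisfies $\operatorname{dist}(he,X)<\eta$.

**Lemma 3.3.** *Suppose that $K$ has no isolated points, $X$ is rich and $Z\subseteq X$ is compact. Let $u\in X$, $g\in C(K,E)$ and $\eta>0$. Then there is $y\in X$ such that $\|y-u\|\le\|g-u\|+\eta$ and*

$$\big|\,\|y-z\|-\max\{\|u-z\|,\|g-z\|\}\big|\le3\eta\quad\text{for each }z\in Z .$$

**Proof.** By equicontinuity, $K$ is covered by nonempty open sets $O_1,\dots,O_m$ on each of which the functions $g-u$, $u-z$ and $g-z$ $(z\in Z)$ oscillate by at most $\eta$. As $K$ has no isolated points, there are $2m$ pairwise disjoint nonempty open sets $V_i,V_i'\subseteq O_i$. Let $e_i$ be a value of $g-u$ on $V_i$. Choose $h_i$ for $V_i$, $e_i$ and $\eta/m$ as in the definition of richness. Put $y'=u+\sum_ih_ie_i$ and $h=\sum_ih_i$.

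Then $\|y'-u\|\le\|g-u\|$, and $y'$ is within $\eta$ of $(1-h)u+hg$. Hence

$$\|y'-z\|\le\max\{\|u-z\|,\|g-z\|\}+\eta .$$

On $V_i'$ we have $y'=u$, and at a point where $h_i=1$ we have $|y'-g|\le\eta$. Hence $\|y'-z\|\ge\max\{\|u-z\|,\|g-z\|\}-2\eta$. It remains to take $y\in X$ within $\eta$ of $y'$. □

**Theorem 3.3.** *Let $X=C(K,E)$, or let $K$ have no isolated points and let $X$ be a rich subspace of $C(K,E)$. Let $Z\subseteq X$ be σ-compact with the unique continuation property, and let $p>1$. Then, for every $J$, the problem $\min_J(x,Z)$ has at most one solution for all $x$ in a residual subset of $X$.*

**Proof.** Write $Z$ as an increasing union of compact sets $Z_j$. Any two solutions over $Z$ are also solutions over some $Z_j$. We may therefore assume that $Z$ is compact. The case $X=C(K,E)$ then follows from Theorem 3.2.

Let $X$ be rich. We show that the open set $\{D<\varepsilon\}$ is dense in $X$ for each $\varepsilon>0$. Let $D(x)\ge\varepsilon$ and $s>0$. By Lemmas 2.2 and 2.3, there is $u\in X$ with

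$$\|u-x\|<s,\qquad\varphi(u)<\varphi(x),\qquad\beta(u)=0 .$$

The solutions of $\min_J(u,Z)$ form a nonempty compact set $M$, and they all have the same distance $\rho$ from $u$. For $z\in M$ put $r_z=r(x,(z,\rho))$. Then $r_z\le s$. Also $r_z\ne0$, since otherwise $\varphi(x)\le\varphi(u)$. By compactness and Zorn's lemma, some $r_{z_0}$ is minimal among the functions $r_z$. Put $g=Q_{(z_0,\rho)}x\in C(K,E)$, so that $\|g-u\|\le2s$.

Suppose that $z\in M$ and $\|g-z\|\le\rho$. Then $r_z\le r_{z_0}$ by (3.1), so $r_z=r_{z_0}$. On the nonempty open set $\{r_{z_0}>0\}$ we have

$$r_{z_0}+\rho=|x-z|\le|x-g|+|g-z|\le r_{z_0}+\rho .$$

Strict convexity of $E$ gives $g-z=\rho(x-g)/|x-g|=g-z_0$ on this set. By unique continuation, $z=z_0$.

It follows that $z_0$ is the only minimizer on $Z$ of the lower semicontinuous function

$$G(z)=\max\{\|u-z\|,\|g-z\|\}^p+J(z).$$

Since $Z$ is compact, every function uniformly close enough to $G$ has all its minimizers in $\mathbf U(z_0,\varepsilon/3)$. By Lemma 3.3, $F_y$ is such a function for some $y\in X$ with $\|y-u\|\le3s$. Then $D(y)<\varepsilon$ and $\|y-x\|\le4s$. □

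**Corollary 3.1.** *Let $X=C(K,\mathbb C)$, where $K\subseteq\mathbb C$ is compact and has no isolated points, or let $X$ be the disc algebra. For all $x$ in a residual subset of $X$ and all $m,n\ge0$, there is exactly one best approximation to $x$ among the rational functions of type $(m,n)$ that belong to $X$.*

**Proof.** Existence is Walsh's theorem [22]. Each of these countably many families is σ-compact and has the unique continuation property. By Theorem 3.3 with $J=0$ and $p=2$, it remains to verify the known fact that the disc algebra is rich in $C(\mathbb T,\mathbb C)$.

Let $V$ be an open arc containing $1$, and let $0<\eta<1/2$. Let $f$ map the disc conformally onto the interior of the ellipse with major axis $[0,1]$ and minor semiaxis $\eta$, with $f(1)=1$ and $f(-1)=0$. After composing with $\zeta\mapsto(\zeta-a)/(1-a\zeta)$ for $a<1$ close to $1$, we may assume that $|f|<\eta$ on $\mathbb T\setminus V$. Then $h=(\operatorname{Re}f-\eta)_+/(1-\eta)$ takes values in $[0,1]$, vanishes off $V$, and satisfies $h(1)=1$ and $\|h-f\|\le2\eta$. Rotations and scalar multiples give the general case. □

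**Example 3.1.** Let $K$ be the closure of a bounded open subset of $\mathbb R^n$. Every σ-compact subset of $C(K)$ consisting of restrictions of real-analytic functions on $\mathbb R^n$ has the unique continuation property. So a generic continuous function has at most one best uniform approximation from such a set. This covers multivariate exponential sums, and neural networks of a given architecture with a real-analytic activation function.

**Example 3.2.** Let $Y$ be any reflexive space, embedded canonically in $C(K)$, where $K$ is the unit ball of $Y^*$ with the weak topology. Each nonempty open $V\subseteq K$ contains a norm ball of $Y^*$, so $\|\cdot\|_V$ is an equivalent norm on $Y$. By Theorem 3.2, for every closed $Z\subseteq Y$, every $J$ and every $p>1$, problem (1.1) is well-posed for generic $x\in C(K)$. No assumption on the geometry of $Y$ is needed. Inside $Y$ itself, solutions may fail to exist on an open set [14].

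## 4. Minimization problems in integral norms

By a *Köthe space* we mean a Banach space $X$ of real measurable functions on $[0,1]$, with continuous inclusions $L_\infty\subseteq X\subseteq L_1$, such that $|u|\le|v|$ and $v\in X$ imply $u\in X$ and $\|u\|\le\|v\|$. The space is *strictly monotone* if, in this situation, $|u|\ne|v|$ implies $\|u\|<\|v\|$. It is *rearrangement invariant* if it contains every function equimeasurable with one of its members, with the same norm.

If $X$ is separable, then its norm is order continuous. In particular, $\|\mathbf 1_A\|\to0$ as the measure of $A$ tends to $0$, and every element of $X^*$ is given by integration against a function [17, Sections 1.a and 1.b].

**Lemma 4.1.** *Let $X$ be a separable Köthe space and let $S\subseteq X$ be σ-compact. Every $x$ outside a negligible set has the following property: for all $a,b\in S$, if $\{a<b\}$ has positive measure, then so does $\{a<x<b\}$.*

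**Proof.** Put

$$\Lambda(x,a,b)=\int_0^1\min\{1,(x-a)_+,(b-x)_+\}\,dt .$$

This function is $1$-Lipschitz in each variable for the $L_1$ norm. The pairs $(a,b)\in S^2$ with $\int(b-a)_+>0$ form a countable union of compact sets. Fix one such set $C$. Then

$$N=\{x\in X:\Lambda(x,a,b)=0\text{ for some }(a,b)\in C\}$$

is closed, and it suffices to prove that $N$ is Haar null.

We define independent random functions $W_n$. Divide $[0,1]$ into $N_n$ equal intervals, and each of these into $M_n$ equal subintervals. Independently in each interval, choose one subinterval uniformly at random and one number uniformly in $[-n,n]$. Let $W_n$ equal the chosen number on the chosen subinterval, and zero on the rest of the interval.

The parameters are fixed inductively. The support of $W_n$ has measure at most $1/M_n$. Writing $\tau_n=1/(8n^2M_n)$, we can therefore take $M_n$ so large that, for any $N_n$,

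$$\|W_n\|\le2^{-n},\qquad\|W_n\|_1\le2^{-n}\tau_j\quad(j<n). \tag{4.1}$$

Next choose a finite $\tau_n$-net $C_n\subseteq C$ for the norm $\|a\|_1+\|b\|_1$, and take $N_n\ge n\,|C_n|/\tau_n^2$. Put $W=\sum_nW_n$.

Fix $x\in X$. Each $W_n$ has compact range. By (4.1), all possible values of the partial sums $x+\sum_{j<n}W_j$ lie in one compact set $Y\subseteq X$. The functions

$$I_n(y,a,b)=\int_{-n}^n\Lambda(y+\xi\mathbf 1,a,b)\,d\xi$$

are continuous and increase with $n$. At each point of $Y\times C$ they are eventually positive. By compactness, $I_n\ge1/n$ on $Y\times C$ for all large $n$.

Take such an $n$, condition on $W_1,\dots,W_{n-1}$, and put $y=x+\sum_{j<n}W_j$. For $(a,b)\in C$, the variable $\Lambda(y+W_n,a,b)$ is a sum of $N_n$ independent variables with values in $[0,1/N_n]$. Its variance is thus at most $1/N_n$, and its mean is at least

$$\frac{I_n(y,a,b)}{2nM_n}\ge4\tau_n .$$

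By Chebyshev's inequality, with probability at least $1-1/n$ this variable is at least $3\tau_n$ for all $(a,b)\in C_n$. It is then at least $2\tau_n$ for all $(a,b)\in C$. Since $\sum_{j>n}\|W_j\|_1\le\tau_n$ by (4.1), we get $x+W\notin N$ on this event. Letting $n\to\infty$ shows that $x+W\notin N$ almost surely. Hence the law of $W$ vanishes on every translate of $N$. □

In contrast with Example 2.1, the inequality required by relative strict convexity holds at almost every individual point.

**Lemma 4.2.** *Let $X$ be a separable Köthe space that is rearrangement invariant or strictly monotone, and let $Z\subseteq X$ be σ-compact. Then every $x$ outside a negligible set satisfies*

$$\|2x-z-z'\|<\|x-z\|+\|x-z'\|\quad\text{for all distinct }z,z'\in Z. \tag{4.2}$$

**Proof.** Let $x$ have the property in Lemma 4.1 for $S=Z+\mathbb R\mathbf 1$. Let $z,z'\in Z$ be distinct, and put $u=x-z$ and $u'=x-z'$. Then $uu'<0$ on a set of positive measure, and there $|u+u'|<|u|+|u'|$. This proves (4.2) when $X$ is strictly monotone.

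Let $X$ be rearrangement invariant, and suppose that (4.2) fails. Then there is $g\in X^*$ of norm one with $\int gu=\|u\|$ and $\int gu'=\|u'\|$. Since $\int|gu|\le\|u\|$, we have $gu\ge0$. Let $\tau$ be the essential infimum of $|u|$ on $\{g\ne0\}$.

We claim that $|u|\le\tau$ a.e. on $\{g=0\}$. Otherwise there are $\tau_1>\tau$ and sets

$$A_1\subseteq\{g\ne0,\ |u|<\tau_1\},\qquad A_2\subseteq\{g=0,\ |u|>\tau_1\}$$

of equal positive measure. Interchange the values of $|u|$ on $A_1$ and $A_2$ by a measure preserving bijection. The resulting function $v$ satisfies $\|v\|=\|u\|$ and $\int|g|v>\int|gu|=\|u\|$, which is impossible.

Hence, almost everywhere,

$$u>\tau\ \Rightarrow\ g>0\ \Rightarrow\ u\ge\tau,\qquad\quad u<-\tau\ \Rightarrow\ g<0\ \Rightarrow\ u\le-\tau. \tag{4.3}$$

The same holds for $u'$, with a number $\tau'$. By the first chain in (4.3), the sets $\{z+\tau<x<z'+\tau'\}$ and $\{z'+\tau'<x<z+\tau\}$ are null. By the choice of $x$, we obtain $z+\tau=z'+\tau'$. In the same way, the second chain gives $z-\tau=z'-\tau'$. Thus $z=z'$, a contradiction. □

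**Theorem 4.1.** *Let $X$ be a separable Köthe space on $[0,1]$ that is rearrangement invariant or strictly monotone, and let $Z\subseteq X$ be σ-compact.*

(i) *For every $J$ and every $p\ge1$, the problem $\min_J(x,Z)$ has at most one solution for all $x$ outside a negligible set.*

(ii) *If $Z$ is convex, a single negligible set serves for all convex $J$ and all $p\ge1$.*

(iii) *If the sets $\{z\in Z:\|z\|\le c,\ J(z)\le c\}$, $c>0$, are compact, then the problem is well-posed outside these negligible sets.*

**Proof.** (i) As in Theorem 3.3, we may assume that $Z$ is compact. Let $x$ satisfy (4.2), and suppose that $\varphi$ has a Gâteaux derivative $x^*$ at $x$. If $z$ is a solution, then

$$\|x+th-z\|^p-\|x-z\|^p\ge\varphi(x+th)-\varphi(x)\qquad(h\in X,\ t>0).$$

Hence $x^*$ is a subgradient of the convex function $\|\cdot\|^p$ at $x-z$. In particular $\langle x^*,x-z\rangle=\|x^*\|\,\|x-z\|$, and $x^*\ne0$ if $z\ne x$.

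If there were two distinct solutions $z$ and $z'$, then $x^*$ would be nonzero and

$$\|2x-z-z'\|\ge\frac{\langle x^*,2x-z-z'\rangle}{\|x^*\|}=\|x-z\|+\|x-z'\|,$$

contrary to (4.2). Thus $D(x)=0$. By Proposition 2.1 and Lemma 4.2, each closed set $\{D\ge1/n\}$ is Haar null, which proves (i).

(ii) Let $x$ satisfy (4.2) and let $J$ be convex. The midpoint of two distinct solutions would have a strictly smaller value of $F_x$.

(iii) Every minimizing sequence lies in one of these compact sets, and its cluster points are solutions. So uniqueness implies well-posedness. □

In $L_1$ we also obtain porosity, for every exponent $p$ and with values in any Banach space.

**Theorem 4.2.** *Let $\mu$ be a nonzero nonatomic σ-finite measure, let $E$ be any nonzero Banach space, and let $Z\subseteq X=L_1(\mu,E)$ be σ-compact. For every $J$ and every $p\ge1$, the set of $x$ for which $\min_J(x,Z)$ has more than one solution is σ-porous.*

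**Proof.** We may assume that $Z$ is compact. Then $Z$ is porous by Riesz's lemma, since $\dim X=\infty$. It therefore suffices to prove, for $0<\varepsilon<1$, the porosity of

$$G=\{x\in X:D(x)\ge\varepsilon\text{ and }\varepsilon\le\|x-w\|\le1/\varepsilon\text{ for all }w\in Z\}.$$

Choose $0<\theta<\varepsilon/18$ such that

$$3\theta(2/\varepsilon)^{p-1}<(\varepsilon/2)^{p-1}\varepsilon/6. \tag{4.4}$$

Let $x\in G$ and $0<s<1/2$. Let $z$ minimize $(1-s)^p\|x-w\|^p+J(w)$ over $w\in Z$, and denote the minimum by $\gamma$. Apply Proposition 2.2, with $\eta=\theta s$, to the functions $|x-w|$ and $|z-w|$, $w\in Z$. With the resulting set $A$, let $y=z$ on $A$ and $y=x$ elsewhere. Then $\|y-x\|\le(1/\varepsilon+\theta)s$, and every $y'\in\mathbf B(y,\theta s)$ satisfies

$$\big|\,\|y'-w\|-(1-s)\|x-w\|-s\|z-w\|\,\big|\le3\theta s\quad\text{for each }w\in Z .$$

Consequently,

$$F_{y'}(z)\le\gamma+3\theta s\,p(2/\varepsilon)^{p-1},$$

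$$F_{y'}(w)\ge\gamma+(\varepsilon s/6)\,p(\varepsilon/2)^{p-1}\quad\text{if }\|w-z\|\ge\varepsilon/3 .$$

By (4.4), all solutions for $y'$ lie in $\mathbf U(z,\varepsilon/3)$, so $y'\notin G$. Thus $\mathbf B(x,(1/\varepsilon+2\theta)s)$ contains a ball of radius $\theta s$ that misses $G$. □

The total variation model with $L_1$ fidelity can have many minimizers [6]. By the following result, this happens only for exceptional data.

**Corollary 4.1.** *Let $\Omega\subseteq\mathbb R^n$ be a bounded Lipschitz domain. For all $x\in L_1(\Omega)$ outside a negligible set, and simultaneously for all $\lambda>0$, the minimization of $\|x-z\|_1+\lambda\operatorname{TV}(z)$ over $BV(\Omega)$ is well-posed in $L_1(\Omega)$.*

**Proof.** The space $L_1(\Omega)$ is isometric to $L_1[0,1]$. The functional $\operatorname{TV}$ is convex and lower semicontinuous, and the sets $\{z:\|z\|_1\le c,\ \operatorname{TV}(z)\le c\}$ are compact in $L_1(\Omega)$. Apply Theorem 4.1(ii) and (iii). □

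The next example shows that, unlike the results of Section 3, Theorems 4.1 and 4.2 do not extend to all weakly compact sets.

**Example 4.1.** Let $X=L_1[0,1]$, $J=0$ and $Z=\{z:0\le z\le1,\ \int z=1/2\}$. This set is convex and weakly compact. If $\|x-2\|_1<1/4$, then $A=\{x<1\}$ has measure less than $1/4$, and

$$\|x-z\|_1=\int x-\frac12+2\int_A(z-x)_+\quad\text{for each }z\in Z .$$

Every $z\in Z$ that vanishes on $A$ is therefore a nearest point. So uniqueness fails on an open set.

## 5. Concluding remarks

The restriction $p>1$ in Theorems 3.2 and 3.3 is necessary. Let $Z\subseteq C(K)$ consist of the constants $c\in[0,1]$, and let $J(c)=c$ and $p=1$. Then $Z$ has both continuation properties, but every member of $Z$ is a solution whenever $x>1$. Section 4 requires no such restriction. Separability cannot be dropped from Theorem 4.1: the space $L_\infty[0,1]$ is a $C(K)$-space, and by (3.8) it contains two-point sets with an open set of nonuniqueness.

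Three questions are not settled here. We have no criterion for generic well-posedness on closed subsets of $C(K)$ that are not relatively boundedly weakly compact. We do not know which weakly compact subsets of $L_1$ give generic well-posedness for every $J$. Finally, we do not know whether the exceptional set in Theorem 3.2 is σ-porous.
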